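# Online Generalized Additive Models under Arbitrary Covariate Drift: Batch Efficiency and Its Storage Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariates of a data stream may trend, cycle, arrive sorted, or depend on earlier responses. We propose a one-pass estimator of generalized additive models that needs no distributional model for the covariate sequence. It requires a loss with curvature bounded above and below, and conditionally centred errors with bounded variance. Each loss is linearized at a running prediction, and its exact Taylor remainder is kept with a small probability. For components with $m\ge2$ square-integrable derivatives, the method retains on average $O(LN^{1/(2m+1)})$ of the first $N$ observations, where $L$ is a tuning parameter. If the curvature is Lipschitz and the pooled design identifies the components, the integrated squared error exceeds that of the batch smoothing spline by $O_p(1/L)$ times the minimax rate. Letting $L$ grow slowly therefore gives first-order equivalence. A nonasymptotic comparison with the batch fit holds in general reproducing kernel Hilbert spaces. We also show that the order $1/L$ cannot be improved. Consider the Gaussian additive model with two covariates, and $L$ between a constant and $N^{1/(2m+1)-\epsilon}$. Among all one-pass procedures with $LN^{1/(2m+1)}\log N$ bits of memory, the best Bayes relative efficiency, in the worst case over a class of regular designs, is $1-\Theta(1/L)$.

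**Key words and phrases:** Covariate drift; Efficiency; Generalized additive models; Memory lower bound; Streaming data

## 1. Introduction

Generalized additive models (GAM) describe a multivariate regression by univariate functions (Hastie and Tibshirani, 1990; Yu et al., 2008). When the data arrive as a stream and cannot be kept, one wants to know how much accuracy is lost relative to the batch fit, and how fast storage buys it back.

Yang, Yao and Zhao (2024) studied this question for independent and identically distributed (i.i.d.) observations. They expand the smooth backfitting equations to second order and keep $L$ sets of function-valued statistics, using the candidate bandwidths of Yang and Yao (2022). The relative efficiency is asymptotically at least about $(1+0.183/L+0.003/L^2)^{-1}$. Kong and Xia (2019) analysed the efficiency of online kernel smoothers. Luo and Song (2020), Xue and Yao (2022) and Yi et al. (2026) summarize the past by a curvature matrix, and the last of these proves equivalence with an offline spline fit for one i.i.d. covariate. Zhang and Simon (2022) and Quan and Lin (2022) attain minimax rates with nearly minimal storage, again for i.i.d. data.

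The batch fit ignores the order of the observations, so it is unaffected when different parts of the stream cover different parts of the covariate space. Online learning methods also tolerate such streams. Calandriello et al. (2017) and Jézéquel et al. (2019) even allow adversarial responses. However, they control regret rather than the distance to the batch fit, and their space bounds are at least quadratic in the effective dimension.

In this work we show that storage linear in the effective dimension suffices to reproduce the batch fit on such streams, and we find the order of the remaining loss. Write $\alpha=1/(2m+1)$. The upper bounds assume a loss with curvature bounded above and below, and errors that form a martingale difference sequence with bounded conditional variance.

1. For any kernel and any nonrandom design, we retain $O(L\gamma)$ observations on average, where $\gamma$ is a log-determinant effective dimension. The squared distance to the batch fit is $O(1/L)$ times the usual batch risk bound. No other logarithmic factor appears (Theorem 1).
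2. For GAM, $O(LN^\alpha)$ retained observations suffice, even if the terminal time is unknown and the covariates depend on past responses. If the curvature is Lipschitz and the pooled design is identifiable, the excess integrated squared error is $O_p(1/L)$ times the minimax rate (Theorem 2).
3. In a Gaussian additive model with two covariates, no one-pass procedure with the same order of bits has a smaller order of worst-case loss, for $L$ up to $N^{\alpha-\epsilon}$ (Theorem 3).

Yang, Yao and Zhao obtained the order $1/L$ as a guarantee for one algorithm. Under covariate drift it is the exact order of the problem.

Several ingredients are borrowed. The sampling probabilities combine online leverage scores (Cohen et al., 2016; Calandriello et al., 2017) with residual sampling (Deshpande and Vempala, 2006). Subsampling a Taylor remainder is a control variate device, used with several passes by Johnson and Zhang (2013), Pilanci and Wainwright (2016) and Quiroz et al. (2019). The proofs use the potentials of online regression (Azoury and Warmuth, 2001; Hazan et al., 2007) and leave-one-out stability (Bousquet and Elisseeff, 2002). The lower bound hides a sparse graph, as in graph sketching (Andoni et al., 2016; Carlson et al., 2019). Our main observation is that, in a single pass, the sampling error is governed by the cumulative prediction error, which is of the order of the effective dimension on every covariate stream.

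Section 2 describes the method and Section 3 its storage. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Sections S.1–S.4.

## 2. Methodology

### 2.1 Classical penalized fit

We observe $(X_t,Y_t)$ for $t=1,2,\dots$. In a GAM, $X_t\in[0,1]^d$, and a known link $g$ maps the conditional mean of $Y_t$ to
$$\beta^*(x)=\beta_0^*+\sum_{j=1}^d\beta_j^*(x_j),\qquad \int_0^1\beta_j^*=0 .$$
Let $\rho_t(z)=\rho(z,Y_t)$ be the loss, for example the negative quasilikelihood of the mean $g^{-1}(z)$. The additive Sobolev space of order $m$ consists of the functions $h=h_0+\sum_jh_j(x_j)$ with $\int h_j=0$ and finite norm
$$\|h\|^2=h_0^2+\sum_{j=1}^d\int_0^1\big\{h_j^2+(h_j^{(m)})^2\big\}. \tag{1}$$

The method is defined for any reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ whose kernel satisfies $\mathcal K(x,x)>0$. Put $\phi_t=\mathcal K(X_t,\cdot)$, so that $h(X_t)=\langle h,\phi_t\rangle$. The batch estimate is
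$$\widehat\beta=\arg\min_{h\in\mathcal H}\Big[\sum_{t\le N}\rho_t\{h(X_t)\}+\frac\lambda2\|h\|^2\Big].$$
In the space (1), this is an additive smoothing spline. Define
$$H=\sum_{t\le N}\phi_t\otimes\phi_t,\qquad A=\lambda I+H,\qquad \gamma(\mu)=\log\det(I+H/\mu).$$
For a positive operator $B$, write $\|h\|_B^2=\langle h,Bh\rangle$. Thus $\|h\|_A^2=\sum_th(X_t)^2+\lambda\|h\|^2$.

### 2.2 Online fit with randomized remainders

Given an anchor $a_t\in\mathbb R$, put
$$g_t=\rho_t'(a_t),\qquad D_t(z)=\rho_t(z)-\rho_t(a_t)-g_t(z-a_t).$$
The linear terms $g_t\phi_t$ can be accumulated in one function. The remainder $D_t$ is convex, and its slope near the truth is small when the anchor is accurate. We keep it at random, with an inverse probability weight.

A *summary* has parameters $\lambda>0$, $L\ge1$ and $0<\nu\le\lambda/L$. It also has a rounding tolerance $\eta\ge0$, which is zero except in the finite-precision version. Let $U_t,V_t$ be independent uniform variables on $(0,1)$, independent of the data. Start from $B_0=\lambda I$, $P_0=0$, $G_0=0$ and $\bar\beta_0=0$. At time $t$, do the following.

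**Step 1.** Compute $\tau_t=\langle\phi_t,B_{t-1}^{-1}\phi_t\rangle$ and $r_t=(I-P_{t-1})\phi_t$. Let $p_t$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least
$$\min\{1,\ L\tau_t+\|r_t\|^2/\nu\}.$$

**Step 2.** Set $u_t=1(U_t\le p_t)/p_t$, $v_t=1(V_t\le p_t)/p_t$ and $w_t=(u_t+v_t)/2$. Retain the observation if $w_t>0$.

**Step 3.** If $p_t=1$, set $a_t=0$. Otherwise let $a_t$ be $\bar\beta_{t-1}(X_t)$, computed with error at most $\eta$ and without using $Y_t$, $U_t$ or any $V_s$.

**Step 4.** Let $P_t$ be the orthogonal projection onto $\mathrm{span}\{\phi_s:s\le t,\ u_s>0\}$, and set
$$B_t=B_{t-1}+u_t\,\phi_t\otimes\phi_t,\qquad G_t=G_{t-1}+g_tP_t\phi_t .$$
The pilot estimate $\bar\beta_t$ is the minimizer of
$$\bar F_t(h)=\langle G_t,h\rangle+\sum_{s\le t}u_sD_s\{h(X_s)\}+\frac\lambda2\|h\|^2 .$$

The online estimate $\widetilde\beta$ at time $N$ is the minimizer of
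$$\widetilde F(h)=\langle G_N,h\rangle+\sum_{t\le N}w_tD_t\{h(X_t)\}+\frac\lambda2\|h\|^2 . \tag{2}$$

The draws $V_t$ have no effect on later probabilities or anchors. This permits a leave-one-out argument in place of matrix concentration, which would require $L$ to grow like $\log N$.

### 2.3 Dynamic smoothing parameter

In the space (1), the optimal penalty has order $N^\alpha$ and so changes with time. Divide the stream into epochs $I_k=\{2^{k-1},\dots,2^k-1\}$. Build a separate summary on each epoch, with $\eta=0$ and
$$\lambda_k=c_02^{(k-1)\alpha},\qquad L=L_k,\qquad \nu_k=\lambda_kL_k^{-2m},$$
where $c_0>0$ is a constant. At time $N\in I_K$, minimize (2) with $G_N$ replaced by the sum of the $K$ linear terms. The final penalty $\lambda$ may be any nonrandom value in $[c_0N^\alpha,C_0N^\alpha]$, where $C_0\ge c_0$ is fixed. The batch estimate uses the same $\lambda$.

## 3. Computational Details

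Let $S_N$ be the number of retained observations. For each of them we store $(X_t,Y_t,a_t,u_t,v_t)$. We store $G_t$ by its coordinates in the Gram–Schmidt basis of the $\phi_s$ with $u_s>0$, which takes at most $S_N$ numbers. For GAM the state therefore consists of $O(dS_N)$ numbers. No matrix is kept between arrivals.

The quantities $\tau_t$, $\|r_t\|$ and $P_t\phi_t$ are computed from kernel evaluations at $X_t$ and the retained points. The minimizers $\bar\beta_t$ and $\widetilde\beta$ lie in the span of the retained $\phi_s$, so each solves a strongly convex problem of dimension at most $S_N$. Data blocks are processed one observation at a time.

## 4. Theoretical Properties

We use the following assumptions.

**(A1)** The loss is twice continuously differentiable in $z$, and $0<\kappa\le\rho_t''(z)\le1$ for all $z$.

**(A2)** For a fixed function $\beta^*$, the errors $\varepsilon_t=\rho_t'\{\beta^*(X_t)\}$ have mean zero and second moment at most $\sigma^2$, conditionally on $(X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t)$.

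Assumption (A2) places no condition on the law of the covariates. It covers deterministic sequences, lagged responses, and i.i.d. samples rearranged by any rule that uses only the covariates.

For a canonical family, $\rho(z,y)=b(z)-yz$. In logistic or Poisson regression, (A1) holds after rescaling if $b$ is continued quadratically outside a known bounded interval containing the range of $\beta^*$. This change leaves the batch estimate unaltered whenever its fitted values lie in that interval.

Write $E_*$ for expectation over the draws $U_t,V_t$, given the data. Put
$$\mathcal E=\inf_{h\in\mathcal H}\Big[\lambda\|h\|^2+E\sum_{t\le N}\{h(X_t)-\beta^*(X_t)\}^2\Big]+\sigma^2E\gamma(\lambda)+N\eta^2 .$$
For $\eta=0$ this is the usual bias–variance bound on the in-sample risk of $\widehat\beta$; see Lemma 3.

**Theorem 1.** *Assume (A1) and (A2), and run one summary with $L\ge12/\kappa^2$. There is a constant $C$, depending only on $\kappa$, such that the following hold.*

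*(a) $E_*S_N\le8\{L\gamma(\lambda)+\gamma(\nu)\}$. This is at most $16L\gamma(\lambda)$ when $\nu=\lambda/L$.*

*(b) $E\|\widetilde\beta-\widehat\beta\|_A^2\le C\{\mathcal E/L+\sigma^2(\nu/\lambda)E\gamma(\nu)\}$.*

*(c) If the covariates are nonrandom, then*
$$E\sum_{t\le N}\{\widetilde\beta(X_t)-\widehat\beta(X_t)\}^2\le C\mathcal E/L .$$

For GAM we add two assumptions.

**(A3)** $\mathcal H$ is the space (1) with $m\ge2$, and $\beta^*\in\mathcal H$.

**(A4)** The functions $\rho_t''$ are uniformly Lipschitz. For some constant $c_1$, with probability tending to one, $N\int_{[0,1]^d}h^2\le c_1\|h\|_A^2$ for all $h\in\mathcal H$.

The inequality in (A4) concerns only the pooled design at time $N$. It holds for every rearrangement of an i.i.d. sample whose density is bounded away from zero (Lemma 6). Individual blocks may be completely degenerate.

**Theorem 2.** *Assume (A1)–(A3) and use the method of Section 2.3. Let $L_1\ge12/\kappa^2$, with $L_k$ nondecreasing and $L_k/k$ nonincreasing. Write $L=L_K$ for $N\in I_K$.*

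*(a) For every $N\ge2$,*
$$E_*S_N\le CdLN^\alpha,\qquad E\|\widetilde\beta-\widehat\beta\|_A^2\le CN^\alpha/L .$$

*(b) If (A4) also holds, then for $j=1,\dots,d$,*
$$E_*\int(\widetilde\beta_j-\widehat\beta_j)^2=O_p\big(N^{-2m\alpha}/L\big),$$
$$E_*\int(\widetilde\beta_j-\beta_j^*)^2=\int(\widehat\beta_j-\beta^*_j)^2+O_p\big(N^{-2m\alpha}/L\big).$$

*The constants, including those in $O_p$, do not depend on the sequence $(L_k)$.*

Whenever the batch error has its usual exact order $N^{-2m\alpha}$, the ratio of online to batch error is $1+O_p(1/L)$. It tends to one if $L_k\to\infty$, however slowly. For $m=2$, the method retains $O(LN^{1/5})$ observations for every fixed $d$.

We now compare the method with all possible algorithms. An *$M$-bit procedure* has a state that is a binary string. The new state is any measurable function of $t$, the old state, $(X_t,Y_t)$ and a random seed. The seed is independent of the data and costs no storage. The output is a function of the final state and the seed. The expected length of the state must be at most $M$ at each time, in every model under consideration.

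Take the space (1) with $d=2$ and $m\ge2$. Let $Y_t=\beta^*(X_t)+e_t$ with independent $N(0,1)$ errors, let $\rho(z,y)=(z-y)^2/2$, and set $\lambda=N^\alpha$. Let $N$ be a power of two, and let $q$ be the largest power of two not exceeding $N^\alpha$. Let $\mathcal X_N$ be the class of sequences of $N$ points of $\{1/N,\dots,1\}^2$ that contain every point of the grid $\{1/q,\dots,1\}^2$ at least $N/(2q^2)$ times. Define
$$\Delta_N(M)=\inf\ \sup_{\mathcal X_N}\ \sup_{\|\beta^*\|\le1}N^{-\alpha}E\sum_t\{\check\beta(X_t)-\widehat\beta(X_t)\}^2,$$
where the infimum is over $M$-bit procedures with output $\check\beta$.

We also consider the prior under which $\beta^*$ is a centred Gaussian process with covariance $\mathcal K/\lambda$. Then $\widehat\beta$ is the posterior mean (Wahba, 1990). With expectations including the prior, define
$$\mathrm{eff}_N(M)=\sup\ \inf_{\mathcal X_N}\frac{E\sum_t\{\widehat\beta(X_t)-\beta^*(X_t)\}^2}{E\sum_t\{\check\beta(X_t)-\beta^*(X_t)\}^2},$$
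where the supremum is over $M$-bit procedures.

**Theorem 3.** *In this Gaussian model, fix $0<\epsilon<\alpha$. There are positive constants $c,C,L_0$, depending only on $m$ and $\epsilon$, with the following property. For all large $N$ that are powers of two, all $L_0\le L\le N^{\alpha-\epsilon}$, and $M=LN^\alpha\log N$,*
$$\frac cL\le\Delta_N(M)\le\frac CL,\qquad \frac cL\le1-\mathrm{eff}_N(M)\le\frac CL .$$
*The upper bounds are attained by a rounded version of the method of Section 2.2.*

The lower bound uses only the state at time $N/2$. It therefore applies even when there are just two blocks and the second is available in full.

## 5. Concluding Remarks

Our benchmark is the penalized spline fit with a nonrandom penalty, rather than local linear smooth backfitting with estimated bandwidths. The comparison is in summed or integrated squared error, and we prove no pointwise limit law. Storage is counted between arrivals and in expectation. We have not optimized the time or the temporary workspace of an update.

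Assumption (A2) excludes streams ordered by their current or future errors, and the covariates must not depend on the algorithm's own draws. Theorem 3 concerns the worst case over designs and makes no claim about i.i.d. streams. Its exact constant remains open.

## Supplementary Material

### S.1 Auxiliary lemmas

Let $\mathcal C_t$ be generated by all the data and the draws up to time $t$. Let $\mathcal F_t$ be generated by the data and draws up to time $t$, together with $X_{t+1}$. Call $c_t$ *predictable* if it is $\mathcal C_{t-1}$-measurable. The variables $p_t,a_t,g_t$ are predictable.

Put $\mathcal T=\{t:p_t<1\}$ and $R_t=(I-P_t)\phi_t=1(u_t=0)\,r_t$. By Step 1,
$$\tau_t\le p_t/L\quad\text{and}\quad\|r_t\|^2\le\nu p_t\qquad(t\in\mathcal T). \tag{S.1}$$
For $t\notin\mathcal T$ we have $u_t=v_t=1$ and $R_t=0$.

We repeatedly use the following facts. If $F$ is $\kappa$-strongly convex in $\|\cdot\|_B$ with minimizer $h^\circ$, then
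$$F(h)\ge F(h^\circ)+\frac\kappa2\|h-h^\circ\|_B^2,\qquad \kappa\|h-h^\circ\|_B\le\|\nabla F(h)\|_{B^{-1}} . \tag{S.2}$$

Lemmas 1–3 concern one summary under the conditions of Theorem 1.

**Lemma 1.** *$E_*\sum_t\min(1,\tau_t)\le2\gamma(\lambda)$ and $E_*\sum_t\min(1,\|r_t\|^2/\nu)\le2\gamma(\nu)$.*

*Proof.* Put $B_t^\mu=\mu I+\sum_{s\le t}u_s\phi_s\otimes\phi_s$. For $\mu=\lambda$, let $z_t=\min(1,\tau_t)$. For $\mu=\nu$, let $z_t=\min(1,\|r_t\|^2/\nu)$.

The operator $B^\mu_{t-1}$ commutes with $P_{t-1}$ and equals $\mu I$ on its null space. So in both cases $z_t\le\langle\phi_t,(B^\mu_{t-1})^{-1}\phi_t\rangle$. Also $z_t\le p_t$, which gives $u_tz_t\le1$. The matrix determinant lemma yields
$$\log\det(B_N^\mu/\mu)\ge\sum_t\log(1+u_tz_t)\ge\frac12\sum_tu_tz_t .$$
Since $E_*(u_t\mid\mathcal C_{t-1})=1$, the right side has mean $\frac12E_*\sum_tz_t$. By concavity of $\log\det$, the left side has mean at most $\gamma(\mu)$. ∎

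**Lemma 2.** *(i) For fixed $h\in\mathcal H$ and $t\ge0$,*
$$E_*\Big(\sum_{s>t,\ s\in\mathcal T}\langle r_s,h\rangle^2\ \Big|\ \mathcal C_t\Big)\le\nu\|h\|^2 .$$
*(ii) For predictable $c_t$, $E_*\|\sum_tc_tR_t\|^2\le6\nu E_*\sum_{t\in\mathcal T}c_t^2$.*

*Proof.* Times with $r_t=0$ contribute nothing and may be ignored.

(i) When $u_s>0$, the quantity $\|P_sh\|^2$ increases by $\langle r_s,h\rangle^2/\|r_s\|^2$. By (S.1), its expected increment for $s\in\mathcal T$ is at least $\langle r_s,h\rangle^2/\nu$. It never decreases and never exceeds $\|h\|^2$.

(ii) Put $Z_t=\sum_{s\le t}c_sR_s$, $z=\langle Z_{t-1},r_t\rangle$ and
$$\Psi_t=\|Z_t\|^2+\|(I-P_t)Z_t\|^2 .$$
If $u_t=0$, then $\Psi_t-\Psi_{t-1}=4c_tz+2c_t^2\|r_t\|^2$. If $u_t>0$, then $\Psi_t-\Psi_{t-1}=-z^2/\|r_t\|^2$. For $t\notin\mathcal T$ the increment is therefore nonpositive. For $t\in\mathcal T$, (S.1) bounds its conditional mean by
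$$4|c_tz|+2\nu c_t^2-z^2/\nu\le6\nu c_t^2 .$$
Summing over $t$ proves the claim. ∎

Define
$$Z=\sum_tg_tR_t=Z^\varepsilon+Z^c,\qquad Z^\varepsilon=\sum_t\varepsilon_tR_t,\qquad Z^c=\sum_t(g_t-\varepsilon_t)R_t .$$

**Lemma 3.** *With $C$ depending only on $\kappa$:*

*(i) $E\sum_{t\in\mathcal T}\{a_t-\beta^*(X_t)\}^2\le C\mathcal E$.*

*(ii) $E\sum_t\{\widehat\beta(X_t)-\beta^*(X_t)\}^2\le C\mathcal E$. If $\beta^*\in\mathcal H$, then also $E\|\widehat\beta-\beta^*\|_A^2\le C\{\lambda\|\beta^*\|^2+\sigma^2E\gamma(\lambda)\}$.*

*(iii) $E\|Z^\varepsilon\|^2\le2\sigma^2\nu E\gamma(\nu)$ and $E\|Z^c\|^2\le C\nu\mathcal E$.*

*Proof.* Fix $h\in\mathcal H$ and put $\Phi_t=\bar F_t(h)-\min\bar F_t\ge0$, so that $\Phi_0=\lambda\|h\|^2/2$. Write
$$\bar a_t=\bar\beta_{t-1}(X_t),\qquad x_t=\bar a_t-\beta^*(X_t),\qquad y_t=h(X_t)-\beta^*(X_t),$$
and $\ell_t=\bar F_t-\bar F_{t-1}$. The function $\bar F_{t-1}$ is $\kappa$-strongly convex in $\|\cdot\|_{B_{t-1}}$.

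*Case $t\in\mathcal T$.* Convexity of $\ell_t$ and (S.2) give
$$\Phi_t-\Phi_{t-1}\le\ell_t(h)-\ell_t(\bar\beta_{t-1})+\frac1{2\kappa}\|\nabla\ell_t(\bar\beta_{t-1})\|^2_{B_{t-1}^{-1}} . \tag{S.3}$$
The pilot $\bar\beta_{t-1}$ lies in the range of $P_{t-1}$, so it is orthogonal to $R_t$. Averaging $\ell_t(h)-\ell_t(\bar\beta_{t-1})$ over $U_t$ thus gives
$$\rho_t\{h(X_t)\}-\rho_t(\bar a_t)-(1-p_t)g_t\langle r_t,h\rangle .$$
Expand $\rho_t$ at $\beta^*(X_t)$, and note that $|g_t-\varepsilon_t|\le|x_t|+\eta$. By (A1) and (A2), the mean of the last display given $\mathcal F_{t-1}$ is at most
$$\frac12y_t^2-\frac\kappa2x_t^2+\frac\kappa8(x_t^2+\eta^2)+\frac4\kappa\langle r_t,h\rangle^2 .$$

Next, $\nabla\ell_t(\bar\beta_{t-1})=g_tP_t\phi_t+u_tD_t'(\bar a_t)\phi_t$, where $|D_t'(\bar a_t)|\le\eta$. The vector $P_t\phi_t$ is either $\phi_t$ or $P_{t-1}\phi_t$, so its squared $B_{t-1}^{-1}$ norm is at most $\tau_t$. The squared norm in (S.3) is therefore at most
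$$3\tau_t\{\varepsilon_t^2+x_t^2+(1+u_t)^2\eta^2\}.$$
By (S.1), its conditional mean is at most $3(\sigma^2\tau_t+x_t^2/L+4\eta^2/L)$. Since $L\ge12/\kappa^2$, we obtain
$$E(\Phi_t\mid\mathcal F_{t-1})-\Phi_{t-1}\le-\frac\kappa4x_t^2+\frac12y_t^2+\frac4\kappa\langle r_t,h\rangle^2+\frac{3\sigma^2}{2\kappa}\tau_t+\eta^2 . \tag{S.4}$$

*Case $t\notin\mathcal T$.* Now $\ell_t(h')=\rho_t\{h'(X_t)\}-\rho_t(0)$ for every $h'$. By (S.2),
$$\Phi_t-\Phi_{t-1}\le\rho_t\{h(X_t)\}-\min_z\Big\{\rho_t(z)+\frac{\kappa(z-\bar a_t)^2}{2\tau_t}\Big\}.$$
Expand $\rho_t$ at $\beta^*(X_t)$ and use the identity
$$\min_z\Big\{\varepsilon z+\frac\kappa2z^2+\frac{\kappa(z-x)^2}{2\tau}\Big\}=\frac{\kappa x^2/2+\varepsilon x-\varepsilon^2\tau/(2\kappa)}{1+\tau}.$$
This gives
$$E(\Phi_t\mid\mathcal F_{t-1})-\Phi_{t-1}\le\frac12y_t^2+\frac{\sigma^2}{2\kappa}\min(1,\tau_t). \tag{S.5}$$

Sum (S.4) and (S.5), and apply $\Phi_N\ge0$, Lemma 1 and Lemma 2(i). Minimizing over $h$ proves (i).

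For (ii), run the recursion with $p_t=1$ for all $t$. Then $\bar\beta_N=\widehat\beta$ and $B_N=A$, and the proof of Lemma 1 still applies. Inequalities (S.2) and (S.5) give
$$\kappa E\|h-\widehat\beta\|_A^2\le\lambda\|h\|^2+E\sum_ty_t^2+\frac{2\sigma^2}{\kappa}E\gamma(\lambda).$$
Both claims follow.

For (iii), the $\varepsilon_tR_t$ are martingale differences for $(\mathcal F_t)$. Hence $E\|Z^\varepsilon\|^2\le\sigma^2E\sum_{t\in\mathcal T}\|r_t\|^2$, and Lemma 1 applies. The bound on $Z^c$ follows from Lemma 2(ii) and part (i), because $|g_t-\varepsilon_t|\le|a_t-\beta^*(X_t)|$. ∎

The next lemma covers both one summary and the epochs of Section 2.3. In the second case, $Z$ is summed over epochs. Let $L_{(t)}$ be the value of $L$ in force at time $t$. Put
$$\widetilde A_t=\lambda I+\sum_{s\le t}w_s\phi_s\otimes\phi_s,\qquad\widetilde A=\widetilde A_N,$$
$$\delta=\widetilde\beta-\widehat\beta,\qquad b_t=\rho_t'\{\widehat\beta(X_t)\}-g_t .$$
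The $b_t$ are predictable, and $|b_t|\le|\widehat\beta(X_t)-a_t|$. The batch equation $\sum_t\rho_t'\{\widehat\beta(X_t)\}\phi_t+\lambda\widehat\beta=0$ gives the identity
$$\nabla\widetilde F(\widehat\beta)=\Xi-Z,\qquad \Xi=\sum_t(w_t-1)b_t\phi_t . \tag{S.6}$$

**Lemma 4.** *Put $W=E_*\sum_{t\in\mathcal T}b_t^2/L_{(t)}$.*

*(i) For predictable $c_t$, $E_*\|\sum_t(w_t-1)c_t\phi_t\|^2_{\widetilde A^{-1}}\le E_*\sum_{t\in\mathcal T}c_t^2/L_{(t)}$.*

*(ii) $E_*\|\delta\|^2_{\widetilde A}\le2\kappa^{-2}(W+E_*\|Z\|^2/\lambda)$.*

*(iii) $E_*\sum_t\delta(X_t)^2\le16E_*\sum_tw_t\delta(X_t)^2+W$.*

*Proof.* The final penalty is at least that of each summary, and $w_s\ge u_s/2$. So $\widetilde A_{t-1}\succeq B_{t-1}/2$, where $B_{t-1}$ belongs to the summary containing $t$. By (S.1),
$$\|\phi_t\|^2_{\widetilde A_{t-1}^{-1}}\le2p_t/L_{(t)}\qquad(t\in\mathcal T). \tag{S.7}$$

(i) Let $\Xi_t$ be the partial sum up to time $t$. Then $\|\Xi_t\|^2_{\widetilde A_t^{-1}}\le\|\Xi_t\|^2_{\widetilde A_{t-1}^{-1}}$. Given $\mathcal C_{t-1}$, the weight $w_t$ has mean one and variance $(1-p_t)/(2p_t)$. By (S.7), the conditional mean of the right side is at most
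$$\|\Xi_{t-1}\|^2_{\widetilde A_{t-1}^{-1}}+1(t\in\mathcal T)\,c_t^2/L_{(t)} .$$
Summing proves (i).

(ii) Combine (S.2), (S.6), part (i) and $\widetilde A\succeq\lambda I$.

(iii) For $t\notin\mathcal T$ we have $w_t=1$, and there is nothing to prove. Let $t\in\mathcal T$, and condition on the data and on all draws except $V_t$. This fixes all probabilities, anchors and linear terms.

Let $\widetilde F^0$ and $\widetilde F^1$ be the criterion (2) with $v_t=0$ and with $v_t=1/p_t$. Let their minimizers be $\widehat\beta+\delta^0$ and $\widehat\beta+\delta^1$. The two criteria differ by $D_t\{h(X_t)\}/(2p_t)$, so
$$\nabla\widetilde F^0(\widehat\beta+\delta^1)=-\frac1{2p_t}D_t'\{\widehat\beta(X_t)+\delta^1(X_t)\}\,\phi_t .$$
The criterion $\widetilde F^0$ is $\kappa$-strongly convex in $\|\cdot\|_{\widetilde A_{t-1}}$. By (S.2) and (S.7),
$$|\delta^0(X_t)-\delta^1(X_t)|\le\frac{|b_t|+|\delta^1(X_t)|}{\kappa L_{(t)}} .$$
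Since $L_{(t)}\ge12/\kappa^2$, for either value of $v_t$ we have
$$\delta(X_t)^2\le8\delta^1(X_t)^2+b_t^2/L_{(t)} .$$
Finally, $\delta^1(X_t)^2$ is the mean over $V_t$ of $v_t\delta(X_t)^2$, and $v_t\le2w_t$. Take expectations and sum over $t$. ∎

**Lemma 5.** *In the space (1), any $N$ points of $[0,1]^d$ satisfy $\gamma(\mu)\le C_md(N/\mu)^{1/(2m)}$ for all $\mu>0$.*

*Proof.* Let $\mathcal V_l$ be spanned by the representers of $h\mapsto h_0$ and of $h\mapsto h_j^{(i)}(k2^{-l})$, for $1\le j\le d$, $0\le i<m$ and $0\le k<2^l$. These spaces are nested, and $\dim\mathcal V_l\le2dm2^l$.

If $h\perp\mathcal V_l$, Taylor's formula gives $h(x)^2\le d2^{-l(2m-1)}\|h\|^2$. The compression of $H$ to $\mathcal V_{l+1}\ominus\mathcal V_l$ therefore has trace at most $Nd2^{-l(2m-1)}$. Its compression to $\mathcal V_0$ has trace at most $C_mNd$.

By Fischer's determinant inequality, $\gamma(\mu)$ is at most the sum of the log-determinants of these blocks. A block of dimension at most $k$ and trace at most $T$ contributes at most $k\log\{1+T/(k\mu)\}$. Hence
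$$\gamma(\mu)\le C_md\sum_{l\ge0}2^l\log\{1+C_m(N/\mu)2^{-2ml}\}\le C'_md(N/\mu)^{1/(2m)} .\qquad∎$$

**Lemma 6.** *In the space (1), let $m\ge2$ and $\lambda\asymp N^\alpha$. If $X_1,\dots,X_N$ is a rearrangement of an i.i.d. sample with density bounded away from zero, then the inequality in (A4) holds with probability tending to one.*

*Proof.* The operator $A$ does not depend on the order, so we may take the sample to be i.i.d. Put $A_0=EA$. Then $\|h\|^2_{A_0}\ge cN\int h^2+\lambda\|h\|^2$.

For $k\ge1$, Sobolev interpolation gives $\sup h^2\le C(k\int h^2+k^{1-2m}\|h\|^2)$. Taking $k=N^\alpha$ shows that $\|\phi_t\|^2_{A_0^{-1}}\le CN^{\alpha-1}$. By independence, the expected squared Hilbert–Schmidt norm of $A_0^{-1/2}(A-A_0)A_0^{-1/2}$ is at most $CN^{2\alpha-1}$, which tends to zero. Thus $A\succeq A_0/2$ with probability tending to one. ∎

### S.2 Proof of Theorem 1

*Proof.* (a) We have
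$$E_*S_N\le2E_*\sum_tp_t,\qquad p_t\le2L\min(1,\tau_t)+2\min(1,\|r_t\|^2/\nu).$$
Apply Lemma 1. The last claim follows from $\gamma(\lambda/L)\le L\gamma(\lambda)$.

(b) Lemma 3(i) and (ii) give $EW\le C\mathcal E/L$. Lemma 3(iii) and $\nu\le\lambda/L$ give
$$E\|Z\|^2/\lambda\le C\{\mathcal E/L+\sigma^2(\nu/\lambda)E\gamma(\nu)\}.$$
By Lemma 4(iii), $E\|\delta\|_A^2\le16E\|\delta\|_{\widetilde A}^2+EW$. Now apply Lemma 4(ii).

(c) We treat $Z^\varepsilon$ more carefully. With nonrandom covariates, all the $w_t$ and $R_s$ are functions of the draws alone. Given the draws, the $\varepsilon_s$ are martingale differences. Hence, for fixed $h$,
$$E\langle Z^\varepsilon,h\rangle^2\le\sigma^2\nu\|h\|^2,\qquad E\,w_t\langle Z^\varepsilon,h\rangle^2\le\sigma^2\sum_sE\,w_t\langle R_s,h\rangle^2\le2\sigma^2\nu\|h\|^2 . \tag{S.8}$$
The first bound is Lemma 2(i). For the last bound, split the sum over $s$ into three parts.

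- For $s<t$, use $E_*(w_t\mid\mathcal C_{t-1})=1$.
- For $s=t$, note that $u_tR_t=0$, and that $v_t$ has conditional mean one given $\mathcal C_{t-1}$ and $U_t$.
- For $s>t$, apply Lemma 2(i) conditionally on $\mathcal C_t$.

The terms with $s\le t$ and those with $s>t$ each sum to at most $\nu\|h\|^2$.

Put $f=A^{-1}Z^\varepsilon$. Since $\mathrm{tr}(HA^{-1})\le\gamma(\lambda)$, (S.8) gives
$$E\|Hf\|^2/\lambda\le\sigma^2(\nu/\lambda)\,\mathrm{tr}(H^2A^{-2})\le\sigma^2\gamma(\lambda)/L,$$
$$E\sum_tw_tf(X_t)^2\le2\sigma^2\nu\,\mathrm{tr}(HA^{-2})\le2\sigma^2\gamma(\lambda)/L .$$
By (S.6) and $\lambda f-Z^\varepsilon=-Hf$, there are $\theta_t\in[\kappa,1]$ such that
$$\nabla\widetilde F(\widehat\beta+f)=\Xi-Z^c-Hf+\sum_tw_t\theta_tf(X_t)\phi_t .$$
By the Cauchy–Schwarz inequality, the last sum has squared $\widetilde A^{-1}$ norm at most $\sum_tw_tf(X_t)^2$. Together with Lemmas 3 and 4(i), this shows that each of the four terms has expected squared $\widetilde A^{-1}$ norm at most $C\mathcal E/L$.

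By (S.2), $E\|\delta-f\|^2_{\widetilde A}\le C\mathcal E/L$. Therefore $E\sum_tw_t\delta(X_t)^2\le C\mathcal E/L$, and Lemma 4(iii) completes the proof. ∎

### S.3 Proof of Theorem 2

*Proof.* (a) For $k\le K$ we have $L\ge L_k\ge Lk/K$. This has two consequences. For each fixed $a>0$, and for all $h\in\mathcal H$,
$$\sum_{k\le K}2^{k\alpha}L_k^{-a}\le CN^\alpha L^{-a},\qquad \sum_{t\le N}\frac{h(X_t)^2}{L_{(t)}}\le\frac CL\|h\|_A^2 . \tag{S.9}$$
The first holds because the geometric factor dominates $(K/k)^a$. For the second, times $t>N^{\alpha/2}$ have $L_{(t)}\ge\alpha L/4$. The remaining times contribute at most $CKN^{\alpha/2}\|h\|^2/L\le C\lambda\|h\|^2/L$.

Let $\gamma_k$ and $\mathcal E_k$ be the quantities $\gamma$ and $\mathcal E$ of epoch $k$. Lemma 5 gives
$$\gamma_k(\lambda_k)\le Cd2^{k\alpha},\qquad\gamma_k(\nu_k)\le CdL_k2^{k\alpha}.$$
Taking $h=\beta^*$ then gives $\mathcal E_k\le C2^{k\alpha}$. Summing Theorem 1(a) over the epochs proves the storage bound.

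Lemma 3(ii), applied to the full sample, gives $E\|\widehat\beta-\beta^*\|_A^2\le CN^\alpha$. With Lemma 3(i) for each epoch and (S.9), this yields $EW\le CN^\alpha/L$.

By Lemma 3(iii), the contribution of epoch $k$ to $Z$ has mean square at most $C2^{2k\alpha}L_k^{1-2m}$. Minkowski's inequality and (S.9) give
$$(E\|Z\|^2)^{1/2}\le CN^\alpha L^{1/2-m}\le CN^\alpha/L . \tag{S.10}$$
Lemma 4 now shows that
$$E\|\delta\|^2_{\widetilde A}+E\|\delta\|_A^2\le CN^\alpha/L . \tag{S.11}$$

(b) Work on the event in (A4). Since $\int h^2=h_0^2+\sum_j\int h_j^2$, the first claim follows from (S.11) and Markov's inequality. For the second, it remains to show that
$$E_*\,N\int(\widehat\beta_j-\beta_j^*)\delta_j=O_p(N^\alpha/L). \tag{S.12}$$

Put $q_t=\rho_t''\{\widehat\beta(X_t)\}$ and $Q=\lambda I+\sum_tq_t\phi_t\otimes\phi_t\succeq\kappa A$. Define $\psi\in\mathcal H$ by
$$\langle Q\psi,h\rangle=N\int(\widehat\beta_j-\beta_j^*)h_j\qquad\text{for all }h\in\mathcal H .$$
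It depends only on the data. Taking $h=\psi$ and using (A4) gives $\kappa\|\psi\|_A\le c_1\|\widehat\beta-\beta^*\|_A$. Hence
$$\|\psi\|_A=O_p(N^{\alpha/2}),\qquad \sup|\psi|\le C\|\psi\|\le C\lambda^{-1/2}\|\psi\|_A=O_p(1).$$

By the Lipschitz condition,
$$\rho_t'\{\widetilde\beta(X_t)\}-\rho_t'\{\widehat\beta(X_t)\}=q_t\delta(X_t)+s_t,\qquad |s_t|\le C\delta(X_t)^2 .$$
Pair the equation $\nabla\widetilde F(\widetilde\beta)=0$ with $\psi$ and use (S.6). This gives
$$\langle Q\psi,\delta\rangle=-\langle\Xi,\psi\rangle+\langle Z,\psi\rangle-\Big\langle\sum_t(w_t-1)q_t\psi(X_t)\phi_t,\ \delta\Big\rangle-\sum_tw_ts_t\psi(X_t).$$
We take $E_*$ of the four terms in turn.

- The first has mean zero, because $b_t\psi(X_t)$ is predictable.
- The second is at most $\|\psi\|(E_*\|Z\|^2)^{1/2}$ in absolute value.
- The third is at most $CL^{-1/2}\|\psi\|_A(E_*\|\delta\|^2_{\widetilde A})^{1/2}$ in absolute value, by Cauchy–Schwarz, Lemma 4(i) and (S.9).
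- The fourth is at most $C\sup|\psi|\cdot E_*\|\delta\|^2_{\widetilde A}$ in absolute value.

By (S.10) and (S.11), each bound is $O_p(N^\alpha/L)$. This proves (S.12). Expanding the square in $\int(\widetilde\beta_j-\beta^*_j)^2$ and using $N^{\alpha-1}=N^{-2m\alpha}$ completes the proof. ∎

### S.4 Proof of Theorem 3

*Proof.* **Step 1: the batch risk.** Let $\mathcal V$ be the space of additive functions on the $q\times q$ grid. It has dimension $2q-1$. Give it the inner product $(f,f')=q^{-2}\sum ff'$, with norm $|\cdot|$. Write
$$f(i/q,j/q)=f_0+f_1(i)+f_2(j),$$
where the vectors $f_1,f_2$ are centred. Then $|f|^2=f_0^2+(f_1^\top f_1+f_2^\top f_2)/q$.

Let $(f,\Omega f)$ be the least value of $\|h\|^2$ over all $h\in\mathcal H$ that equal $f$ on the grid. Interpolate $f_1$ by $\sum_if_1(i)\chi(qx-i)$, where $\chi$ is smooth, supported in $(-\frac12,\frac12)$, and $\chi(0)=1$. Do the same for $f_2$, and move the two integrals into the intercept. This shows that $\Omega\preceq Cq^{2m}I$, so
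$$0\preceq2\lambda\Omega/N\preceq CI . \tag{S.13}$$

Under the prior, the risk of $\widehat\beta$ is $\mathrm{tr}(HA^{-1})$. By Lemma 5, it is at most $\gamma(\lambda)\le CN^\alpha$. It is monotone in $H$. For the replicated grid alone it equals $\mathrm{tr}\{(I+2\lambda\Omega/N)^{-1}\}\ge cq$. So it has exact order $N^\alpha$ throughout $\mathcal X_N$.

Since $\widehat\beta$ is the posterior mean, the Bayes risk of any $\check\beta$ exceeds that of $\widehat\beta$ by exactly
$$\mathcal D=E\sum_t\{\check\beta(X_t)-\widehat\beta(X_t)\}^2 .$$
It therefore suffices to show that the optimal worst-case $\mathcal D$ has order $N^\alpha/L$, both for fixed $\beta^*$ in the unit ball and under the prior.

**Step 2: the upper bound.** Run one summary with parameters $\lambda$, $L'\ge12$ and $\nu=\lambda/L'$. Here $D_t(z)=(z-a_t)^2/2$, so responses need not be stored.

After each update, round the coordinates of the linear term to multiples of $N^{-3}$. The Gram–Schmidt basis is only ever extended. So the stored term differs by at most $N^{-3/2}$ in norm from the exact $G_t$ formed with the same anchors. By (S.2), the pilot and final minimizers change by at most $N^{-3/2}$ in norm. Round the anchors to multiples of $N^{-3}$ as well. For large $N$, Step 3 of the method then holds with $\eta=1/N$.

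If $\|\beta^*\|\le1$, then $\mathcal E\le CN^\alpha$ by Lemma 5. Under the prior, condition on $\beta^*$. Let $\mathbf K$ be the kernel matrix and $\mathbf f$ the vector of values $\beta^*(X_t)$. The infimum in $\mathcal E$ equals $\lambda\mathbf f^\top(\mathbf K+\lambda I)^{-1}\mathbf f$, whose prior mean is $\mathrm{tr}(HA^{-1})\le CN^\alpha$. In both settings, Theorem 1(c) gives $\mathcal D\le CN^\alpha/L'$.

It remains to count bits. Put $\Lambda=\sum_t(|a_t|+|Y_t|+1/p_t)$. Since $\|\phi_t\|\ge1$, we have $1/p_t\le1+\|B_{t-1}\|_{\rm op}$, and the mean of this bound is at most $CN$. With Lemma 3(i), this gives $E\Lambda\le CN^2$.

The state consists of $O(1+S_N)$ numbers, each of which can be written in $O\{\log(N+\Lambda)\}$ bits. Now $S_N\le N$ and $\log(N+\Lambda)\le4\log N+\Lambda/N^4$. By Theorem 1(a), the expected length is at most $C_2L'N^\alpha\log N$ for a constant $C_2$. Take $L'=L/C_2$ and $L_0=\max(1,12C_2)$.

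**Step 3: a family of designs.** Let $D$ be the smallest power of two that is at least $32L/\epsilon$, and put $n_0=q/D$. For large $N$, $n_0$ is an integer with $n_0\ge cN^\epsilon$.

Divide the rows of the grid into $D$ groups of size $n_0$, and do the same for the columns. Join each row group to each column group by a perfect matching. The result is a $D$-regular bipartite graph $\Gamma$ with $qD$ edges. We identify it with its $q\times q$ incidence matrix, and draw it uniformly from all such graphs.

The first $N/2$ covariates run through the edges of $\Gamma$, each equally often. The last $N/2$ run through the whole grid, each point equally often, in a fixed order. This design belongs to $\mathcal X_N$.

The sum of $f(X_t)^2$ over the first half is $(N/2)(f,T_\Gamma f)$, where
$$(f,T_\Gamma f)=|f|^2+\frac2{qD}f_1^\top\Gamma f_2 .$$
Thus $0\preceq T_\Gamma\preceq2I$. Put
$$J_\Gamma=(I+T_\Gamma+2\lambda\Omega/N)^{-1}.$$
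By (S.13), $I\preceq J_\Gamma^{-1}\preceq CI$.

Call two graphs *close* if they share more than half their edges. If $\Gamma$ and $\Gamma'$ are not close, then $\|\Gamma-\Gamma'\|_F^2\ge qD$, where $\|\cdot\|_F$ is the Frobenius norm. The matrix $\Gamma-\Gamma'$ has zero row and column sums. Hence
$$\|T_\Gamma-T_{\Gamma'}\|_F^2=2\|\Gamma-\Gamma'\|_F^2/D^2\ge2q/D .$$
Since $T_\Gamma-T_{\Gamma'}=J_\Gamma^{-1}(J_{\Gamma'}-J_\Gamma)J_{\Gamma'}^{-1}$, it follows that
$$\|J_\Gamma-J_{\Gamma'}\|_F^2\ge cq/D . \tag{S.14}$$

**Step 4: the procedure must know $J_\Gamma$.** Let $\beta^*$ be zero, or be drawn from the prior independently of $\Gamma$. Consider any $M$-bit procedure. Let $\mathcal M$ be generated by its state at time $N/2$, its seed and $\beta^*$. Put $\bar J=E(J_\Gamma\mid\mathcal M)$.

By the normal equations, the restriction of $\widehat\beta$ to the grid is
$$\widehat f=\zeta+(2/N)^{1/2}J_\Gamma\xi .$$
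Here $\zeta$ is determined by $\beta^*$ and the first half of the data. The vector $\xi$ is standard Gaussian in $\mathcal V$ and is formed from the errors of the second half. Those errors are independent of $(\mathcal M,\Gamma,\zeta)$.

The output $\check\beta$ is measurable with respect to $\mathcal M$ and the second-half errors. Given these, the conditional mean of $\widehat f$ is $E(\zeta\mid\mathcal M)+(2/N)^{1/2}\bar J\xi$. Keep only the second half of the sum defining $\mathcal D$, and average over $\Gamma$. Then
$$E_\Gamma\mathcal D\ge\frac N2E\big|\zeta-E(\zeta\mid\mathcal M)+(2/N)^{1/2}(J_\Gamma-\bar J)\xi\big|^2\ge E\|J_\Gamma-\bar J\|_F^2 . \tag{S.15}$$
The last step uses that $\xi$ is centred and independent of the other terms.

**Step 5: the state cannot determine $J_\Gamma$.** A binary string of length $l$ has a prefix-free encoding of length $2l+1$. The seed and $\beta^*$ are independent of $\Gamma$. So the mutual information satisfies
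$$I(\Gamma;\mathcal M)\le(2M+1)\log2 .$$

There are $(n_0!)^{D^2}\ge(n_0/e)^{qD}$ graphs. At most $2^{qD}n_0^{qD/2}$ are close to a given one. To see this, choose the shared edges, and then the endpoint of each remaining edge within its column group.

Let $\Gamma'$ minimize $\|J_{\Gamma'}-\bar J\|_F$. It is $\mathcal M$-measurable. For large $N$, Fano's inequality for approximate recovery gives
$$P(\Gamma'\text{ is close to }\Gamma)\le\frac{(2M+2)\log2}{qD\log\{n_0^{1/2}/(2e)\}}\le\frac{4Lq\log N}{qD(\epsilon/4)\log N}\le\frac12 .$$
Also $\|J_\Gamma-J_{\Gamma'}\|_F\le2\|J_\Gamma-\bar J\|_F$. By (S.14) and (S.15),
$$E_\Gamma\mathcal D\ge cq/D\ge c'N^\alpha/L .$$
Some design in $\mathcal X_N$ therefore has $\mathcal D\ge c'N^\alpha/L$. Together with Steps 1 and 2, this proves the theorem. ∎

## References

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P. and Zhang, Q. (2016), 'On sketching quadratic forms', *Innovations in Theoretical Computer Science*.

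Azoury, K. S. and Warmuth, M. K. (2001), 'Relative loss bounds for on-line density estimation with the exponential family of distributions', *Machine Learning* **43**.

Bousquet, O. and Elisseeff, A. (2002), 'Stability and generalization', *Journal of Machine Learning Research* **2**.

Calandriello, D., Lazaric, A. and Valko, M. (2017), 'Second-order kernel online convex optimization with adaptive sketching', *International Conference on Machine Learning*.

Carlson, C., Kolla, A., Srivastava, N. and Trevisan, L. (2019), 'Optimal lower bounds for sketching graph cuts', *Symposium on Discrete Algorithms*.

Cohen, M. B., Musco, C. and Pachocki, J. (2016), 'Online row sampling', *APPROX/RANDOM*.

Deshpande, A. and Vempala, S. (2006), 'Adaptive sampling and fast low-rank matrix approximation', *APPROX/RANDOM*.

Hastie, T. and Tibshirani, R. (1990), *Generalized Additive Models*, Chapman and Hall.

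Hazan, E., Agarwal, A. and Kale, S. (2007), 'Logarithmic regret algorithms for online convex optimization', *Machine Learning* **69**.

Jézéquel, R., Gaillard, P. and Rudi, A. (2019), 'Efficient online learning with kernels for adversarial large scale problems', arXiv:1902.09917.

Johnson, R. and Zhang, T. (2013), 'Accelerating stochastic gradient descent using predictive variance reduction', *Advances in Neural Information Processing Systems* **26**.

Kong, E. and Xia, Y. (2019), 'On the efficiency of online approach to nonparametric smoothing of big data', *Statistica Sinica* **29**, 185–201.

Luo, L. and Song, P. X.-K. (2020), 'Renewable estimation and incremental inference in generalized linear models with streaming data sets', *Journal of the Royal Statistical Society, Series B* **82**.

Pilanci, M. and Wainwright, M. J. (2016), 'Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares', *Journal of Machine Learning Research* **17**.

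Quan, M. and Lin, Z. (2022), 'Optimal one-pass nonparametric estimation under memory constraint', arXiv:2208.08668.

Quiroz, M., Kohn, R., Villani, M. and Tran, M.-N. (2019), 'Speeding up MCMC by efficient data subsampling', *Journal of the American Statistical Association* **114**.

Wahba, G. (1990), *Spline Models for Observational Data*, SIAM.

Xue, D. and Yao, F. (2022), 'Dynamic penalized splines for streaming data', *Statistica Sinica* **32**, 1363–1380.

Yang, Y. and Yao, F. (2022), 'Online estimation for functional data', *Journal of the American Statistical Association*, doi:10.1080/01621459.2021.2002158.

Yang, Y., Yao, F. and Zhao, P. (2024), 'Online smooth backfitting for generalized additive models', *Journal of the American Statistical Association*. Earlier version: arXiv:2112.09497.

Yi, H., Wang, Z. and Zhao, X. (2026), 'Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback', arXiv:2611.20904.

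Yu, K., Park, B. U. and Mammen, E. (2008), 'Smooth backfitting in generalized additive models', *The Annals of Statistics* **36**, 228–260.

Zhang, T. and Simon, N. (2022), 'A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids', *The Annals of Statistics* **50**.
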